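# Sequential Learning for Wireless Network Monitoring at Any Scale: Size-Free Regret under Static and Drifting Traffic

Claude

*Autonomous unpublished manuscript*

***Abstract*—We study how the cost of learning a sniffer-channel assignment grows with the size of the network. The payoff is linear in $M$ unknown traffic parameters. Existing guarantees either grow as $\sqrt n$ with the horizon $n$ or carry an additional factor of the network size. We show that both can be avoided when the parameters have bounded densities and the observation noise is weakly dependent. For every topology and all $M$ and $n$, a policy that does not know the prior has expected regret $O(M\log^3 n)$ against the exact optimum, switching costs included. When the parameters drift as random walks with step size $\nu$, its regret per slot is $O(M\nu\log(1/\nu))$ against a genie that re-optimizes in every slot. Up to one logarithmic factor, both bounds match lower bounds for sniffers that do not interact at all. Under the same assumptions, the upper confidence bound policy can have regret $\Omega(M\sqrt n)$. The upper bounds hold for every combinatorial semi-bandit, and the policy needs only a linear optimization oracle.**

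***Index Terms*—Network monitoring, sequential learning, combinatorial semi-bandits, smoothed analysis, mobility.**

## I. Introduction

Operators of large wireless networks use passive sniffers to see what happens on the air. A sniffer listens to one channel at a time, and nearby sniffers hear some of the same users. The best channel for one sniffer therefore depends on the channels of its neighbors, and through them on the whole network. Traffic is not known in advance, so the assignment must be learned while the system runs.

Le, Szepesvári and Zheng [1] cast this task as a bandit problem with a linear payoff and switching costs. They proved that regret is logarithmic in time on any fixed network. An operator also needs answers to two further questions.

- *Scale:* Does each sniffer lose more to learning when it belongs to a larger network?
- *Mobility:* How much is lost when traffic keeps changing? This question is left open in [1].

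The two questions are related. Mobility limits how long an observation stays useful, so the effective horizon may be much smaller than the network. A bound that is logarithmic in time but quadratic in the network size then says nothing.

We answer both questions under a smoothness assumption. The topology and the nominal traffic may be arbitrary, but each traffic parameter must contain some randomness. This holds, for example, for the uniformly drawn transmission probabilities in the simulations of [1]. We prove that the regret *per parameter* is $O(\log^3 n)$ for static traffic, and $O(\nu\log(1/\nu))$ per slot for traffic of volatility $\nu$. Neither bound depends on the size or shape of the network. Isolated sniffers already require $\Omega(\log^2 n)$ and $\Omega(\nu)$. Coupling the decisions thus raises the worst-case rate by at most one logarithmic factor.

We make no assumption that the optimal assignment is stable. A small error may change it everywhere, and exponentially many assignments may remain indistinguishable from it. The analysis therefore avoids gaps and bounds the loss in value caused by estimation noise. If all parameters were estimated with the same fixed accuracy, smoothness would make this loss quadratic in the noise level. The difficulty is that the accuracies depend on the assignments played, and these depend on the unknown traffic. Our main technical step dominates the noise of a suitable exploration plan by one nonlinear perturbation that refers to no plan. That perturbation can be averaged over the traffic one coordinate at a time.

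Section II reviews earlier work and Section III gives the model. Section IV presents the policy and the main theorem. Section V contains lower bounds and a comparison with the policy of [1], and Section VI concludes. The proofs are in the appendices.

## II. Related Work

With known traffic, sniffer-channel assignment is a coverage problem with group budgets [2], and it is NP-hard even for two channels [3]. Arora *et al.* [4] introduced the learning problem, and [1] added switching costs. The bound in [1] is proportional to the number of parameters, to the largest gap, and to a squared ratio of assignment size to gap. Lower-complexity policies based on approximate optimization appear in [5].

The problem is a combinatorial semi-bandit. Suppose there are $M$ components, of which an action uses at most $m$, and let $\Delta$ be the smallest gap. In a monitoring network with a fixed number of channels, $m$ is typically proportional to $M$. Kveton *et al.* [6] proved the bounds $O(mM\log n/\Delta)$ and $O(\sqrt{mMn\log n})$. For independent components the leading term improves [7], [8], [9], but factors at least polynomial in $m$ remain in the other terms.

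The closest algorithmic work is that of Wagenmaker, Katz-Samuels and Jamieson [10]. They plan exploration through a Gaussian width, maintain multiplicative estimates of the gaps, and use sparse designs computed by Frank–Wolfe iterations. Our policy borrows all three ideas. Their gap-dependent bound contains a term $\bar\gamma/\Delta$, where the squared width $\bar\gamma$ is bounded in general by $O(mM\log M)$. The new element here is a proof that, on average over the parameters, there is a design whose cost is linear in $M$.

For ordinary bandits with a smooth prior, Lai [11] showed that the optimal Bayes regret is asymptotically of order $\log^2 n$. Atsidakou *et al.* [12] gave finite-time versions. Their bound for linear bandits contains the dimension times the expected inverse of a clipped minimum gap. The Bayesian semi-bandit bounds of [13] grow as $\sqrt n$. Our smoothness assumption follows Beier and Vöcking [14], and our coordinatewise averaging descends from the isolation lemma [15], [14]. Combining that lemma with per-component gap bounds such as those of [6] gives regret of order $mM$ times logarithms, which is trivial once $m\ge n$.

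Slivkins and Upfal [16] introduced bandits whose means follow reflected Brownian motions, with one arm played at a time. For semi-bandits, variation-budget bounds such as [17] scale with the cube root of the total variation. For a random walk this gives a per-slot rate of $\nu^{1/3}$.

To our knowledge, no earlier result gives, for general action sets, either polylogarithmic static regret or nearly linear dependence on $\nu$ at a cost per component that is independent of the problem size.

## III. Problem Formulation

### A. Channel assignment with a linear payoff

There are $M$ *components* and a known, nonempty set of *arms* $\mathcal A\subseteq\{0,1\}^M$. In slot $t$ the environment produces a vector $Y(t)\in\mathbb R^M$ with mean $\theta(t)\in[-1,1]^M$. The policy chooses $a(t)\in\mathcal A$, earns $\langle a(t),Y(t)\rangle$, and observes $Y_j(t)$ for those $j$ with $a_j(t)=1$. We impose no structure on $\mathcal A$.

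Monitoring with $p$ sniffers and $K$ channels fits this model in two ways.

*Example 1 (Known coverage graph):* The components are the users, and $Y_j(t)$ indicates that user $j$ is active. A sniffer records the active users in its range on its channel. An assignment has $a_j=1$ if it covers user $j$. The mean payoff is the objective of the nominal integer program in [1].

*Example 2 (Unknown users):* This is the feedback model of [1], in which a sniffer hears at most one user per slot. Let $\mathcal H$ be the family of nonempty sets of sniffers whose ranges have a common point. The components are the pairs $(k,S)$ of a channel $k$ and a set $S\in\mathcal H$. An assignment has $a_{k,S}=1$ if it puts all of $S$ on channel $k$. Let $Y_{k,S}(t)$ be $(-1)^{|S|+1}$ times the indicator that all of $S$ would hear the same user on channel $k$. By inclusion–exclusion, the payoff is the number of distinct users heard. If each sniffer overlaps fewer than $q$ others, then $M\le 2^qKp$, whatever the number of users.

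### B. Traffic model

Throughout, $Z$ is a standard Gaussian vector in $\mathbb R^M$, independent of everything else, and $\odot$ is the coordinatewise product. We write $V\preceq W$ if $\mathbb Ef(V)\le\mathbb Ef(W)$ for every convex $f$. The letters $C$ and $C'$ denote absolute constants, and $C$ may change from line to line.

The environment is unaffected by the policy and independent of the policy's randomization. Write
$$\theta(t+1)=\theta(t)+\zeta(t)+\eta(t),$$
and let $\mathcal F_t$ be generated by $\theta(1)$ and by $Y(s),\zeta(s),\eta(s)$ for $s<t$. We fix $\kappa\ge1$, $\sigma\ge1$ and $\nu\ge0$, and assume the following for every $t$.

**(A1) Smoothness.** The vector $\theta(t)$ is *$\kappa$-smooth*. This means that, given the other coordinates, each $\theta_j(t)$ has a density bounded by some $\kappa_j$. The bound may depend on the other coordinates, and $\mathbb E\kappa_j\le\kappa$.

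**(A2) Noise.** Given $\mathcal F_t$, we have $Y(t)-\theta(t)\preceq\sigma Z$.

**(A3) Drift.** Given $\mathcal F_t$, we have $\zeta(t)\preceq\nu Z$. Moreover, $\mathbb E\|\eta(t)\|_1\le\kappa\nu^2M$.

Assumption (A1) holds for independent coordinates with densities at most $\kappa$. It also covers Example 2. Let $w_{k,S}$ be the probability that some user on channel $k$ is heard by exactly the set $S$, and let these probabilities be independent and uniform on intervals of length $1/\kappa_0$. By Möbius inversion, changing $\theta_{k,S}$ alone moves $w$ in a direction with $2^{|S|}-1$ nonzero entries, all equal to $\pm1$. The conditional law is uniform on a chord of the box, and the mean reciprocal chord length is $(2^{|S|}-1)\kappa_0$. Hence (A1) holds with $\kappa=2^q\kappa_0$.

Assumption (A2) holds with $\sigma=\sqrt{\pi/2}$ for independent observations with ranges of length one. Indeed, each centered observation is dominated by a random sign, which is dominated by $\sqrt{\pi/2}\,Z_j$. If the components split into $\chi$ classes with independence inside each class, convexity gives $\sigma=\chi\sqrt{\pi/2}$. This covers local dependence of bounded degree. More generally, (A2) holds for every sub-Gaussian vector, with $\sigma$ a constant multiple of its sub-Gaussian parameter [18, Theorem 1.1].

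Static traffic is the case $\nu=0$. The main example with $\nu>0$ is the following.

*Example 3 (Reflected random walks):* Let $I_j\subseteq[-1,1]$ be any interval of length $1/\kappa$. Independently for each $j$, start $\theta_j$ uniformly in $I_j$. In each slot add a step $\zeta_j\sim N(0,\nu^2)$ and reflect the result into $I_j$. The uniform law is stationary, so (A1) holds. The correction $|\eta_j|$ is at most twice the overshoot. Hence $\mathbb E|\eta_j|\le4\kappa\int_0^\infty\mathbb E(\zeta_j-y)_+\,dy=\kappa\nu^2$, which gives (A3).

### C. Regret

Let $\mathcal P$ be the convex hull of $\mathcal A$. For $\theta\in\mathbb R^M$ and $x\in\mathcal P$, define
$$h(\theta)=\max_{a\in\mathcal A}\langle\theta,a\rangle,\qquad \Delta_\theta(x)=h(\theta)-\langle\theta,x\rangle .$$
As in [1], any change of the joint assignment costs $C_{sw}$. The sampling regret and the total regret are
$$R_n=\mathbb E\sum_{t=1}^n\Delta_{\theta(t)}(a(t)),\qquad Q_n=R_n+C_{sw}\,\mathbb E\sum_{t=2}^{n}\mathbb I_{\{a(t)\ne a(t-1)\}}.$$
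The expectations include the randomness of the traffic parameters. The genie plays an exactly optimal arm in every slot and switches for free.

## IV. A Perturbation-Based Design Policy

Time is divided into epochs $r=0,1,\dots$ of length $\ell_r=\min\{2^r,T\}$. The cap $T\in\{1,2,\dots\}\cup\{\infty\}$ is a parameter of the policy.

A *design* for an epoch of length $\ell$ is a point $x\in\mathcal P$. It observes component $j$ about $\ell x_j$ times. Put $L=\log(3\ell)$ and
$$s_j(x)=\frac{\sigma}{\sqrt{\ell x_j+1}},\qquad b_j(x)=\frac{L}{\ell x_j+1}.$$
The first quantity is the resulting noise level. The second accounts for components that are hardly observed. For $\lambda\ge1$, define
$$G_{\theta,\lambda}(x)=\mathbb E_Z\,h\big(\theta+\lambda b(x)+\lambda s(x)\odot Z\big)-h(\theta),\qquad F_{\theta,\lambda}(x)=\Delta_\theta(x)+G_{\theta,\lambda}(x).\tag{1}$$
The term $\Delta_\theta(x)$ is the loss from playing the design now. The term $G_{\theta,\lambda}(x)$ measures how far its noise could mislead the next decision.

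Start with $\hat\theta^0=0$ and let $\lambda_0=2^{12}$. In epoch $r$, with $\ell=\ell_r$, the policy does the following.

1. It finds $x\in\mathcal P$ that minimizes $F_{\hat\theta^r,\lambda_0}$ up to an expected additive error of $M/\ell$.
2. It writes $x$ as the mean of a distribution on at most $M+1$ arms, using Carathéodory's theorem. It draws $\ell$ arms independently from this distribution and plays them with equal arms in consecutive slots.
3. Let $N_j$ be the number of observations of component $j$ in this epoch. If $N_j\ge\max\{1,\ell x_j/2\}$, then $\hat\theta^{r+1}_j$ is their average. Otherwise $\hat\theta^{r+1}_j=0$.

The policy uses $\mathcal A$, $\sigma$ and $T$. It does not know the prior, $\kappa$ or the horizon.

*Theorem 1:* Assume (A1)–(A3). For every $M$, $\mathcal A$, $T$ and $n$, with $\tau=\min\{n,T\}$,
$$Q_n\le CM\Big[\kappa\sigma^2\log^2(3\tau)+\kappa\nu^2\tau^2+C_{sw}\Big]\Big(\log(3\tau)+\frac n\tau\Big).\tag{2}$$
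In particular:

(i) If $\nu=0$ and $T=\infty$, then for all $n$,
$$Q_n\le CM\big[\kappa\sigma^2\log^3(3n)+C_{sw}\log(3n)\big].$$

(ii) If $0<\nu\le1$ and $T=\lceil\nu^{-1}\log(3/\nu)\rceil$, then
$$\limsup_{n\to\infty}\frac{Q_n}{n}\le CM\nu\big[\kappa\sigma^2\log(3/\nu)+C_{sw}\big].$$

The first $n$ slots require $\mathrm{poly}(M,n,\sigma)$ arithmetic operations, random draws and calls to an oracle that maximizes a linear function over $\mathcal A$.

*Proof.* The full argument is in Appendices A and B. Appendix A shows that, for a smooth $\theta$, the mean of $\min_xF_{\theta,\lambda}(x)$ is $O(\lambda^2\kappa\sigma^2ML^2/\ell)$. Appendix B shows that planning with an estimate in place of $\theta$ adds an error that contracts from one epoch to the next. ∎

In Example 2 with bounded overlap and local dependence, part (i) gives regret $O(Kp\log^3n)$, which is linear in the number of sniffers. For a general monitoring network the oracle solves an NP-hard problem, as any policy that computes optimal assignments must. For matchings, spanning trees and paths in acyclic graphs, the policy runs in polynomial time. The constants have not been optimized.

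## V. Lower Bounds and Comparison with UCB

The next theorem shows that both parts of Theorem 1 have the right dependence on $M$ and $\kappa$, and are within one logarithmic factor in $n$ and $\nu$. Part (i) is a finite-time form of Lai's lower bound [11].

*Theorem 2:* Consider $p$ isolated sniffers and two channels, with one Bernoulli user per sniffer and channel, so that $M=2p$. Users are independent given their means. Let $\kappa\ge2$, and let the means follow Example 3 in the interval of length $1/\kappa$ centered at $1/2$. There is an absolute constant $c>0$ such that every policy, even one that knows the prior, satisfies the following.

(i) If $\nu=0$ and $n\ge16\kappa^2$, then $R_n\ge c\,\kappa M\log^2\big(n/(16\kappa^2)\big)$.

(ii) If $0<\nu\le1/(50\kappa^2)$, then $\liminf_{n\to\infty}R_n/n\ge c\,\kappa M\nu$.

A sharper analysis of the upper confidence bound (UCB) policy of [1] cannot give Theorem 1. After observing each component once, that policy selects an arm maximizing
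$$\sum_ja_j\Big(\hat\theta_j+\sqrt{\rho\log t/N_j}\Big),\tag{3}$$
where $\hat\theta_j$ and $N_j$ are the running average and count, and $\rho>1/2$. On two disjoint arms, each of its epochs multiplies the number of plays of the selected arm by at most a constant $\gamma$.

*Proposition 3:* Fix $\rho\ge1/2$ and $\gamma\ge2$. For every $n\ge4$ and every sufficiently large even $M$, there is a static $2$-smooth instance with independent Bernoulli components on which such a policy has $R_n\ge c_\gamma M\sqrt n$. Here $c_\gamma>0$ depends only on $\gamma$.

The bonuses in (3) all have the same sign, so they add up over a large assignment. The Gaussian terms in (1) cancel in the same way as the true estimation errors. Both results are proved in Appendix C.

## VI. Conclusion and Future Work

Under smooth traffic, the cost per parameter of learning and tracking an optimal channel assignment does not grow with the network. Up to one logarithmic factor, it is no larger than the cost for isolated sniffers. The same holds for every combinatorial semi-bandit with sub-Gaussian noise.

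Three questions remain. We do not know whether the last logarithmic factor is necessary. For static traffic our policy makes $O(M\log n)$ switches. Their cost is of lower order than the sampling regret, but we have not matched the $\log\log n$ growth of [1]. Finally, the cap $T$ is tuned to $\nu$, and it would be useful to choose it from the data.

## Appendix A: Gaussian Perturbation Bounds

We use the following fact repeatedly.

**(M)** The map $(b,s)\mapsto\mathbb Eh(\theta+b+s\odot Z)$ is convex. It is nondecreasing in each $b_j$, because arms are nonnegative. It is nondecreasing in each $s_j\ge0$, because it is convex and even in $s_j$.

In particular $G_{\theta,\lambda}\ge0$, so both terms of $F_{\theta,\lambda}$ are nonnegative.

The first lemma bounds the effect of a nonlinear perturbation on a smooth linear objective.

*Lemma 4:* Let $\theta$ be bounded and $\kappa$-smooth, let $\mathcal X\subseteq[0,1]^M$ be compact and nonempty, and let $\psi\in C^1[0,1]$. Then
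$$\mathbb E\max_{x\in\mathcal X}\Big[\langle\theta,x\rangle+\sum_jZ_j\psi(x_j)\Big]-\mathbb E\max_{x\in\mathcal X}\langle\theta,x\rangle\le\frac{\kappa M}2\int_0^1\psi'(v)^2\,dv .$$

*Proof.* By monotone convergence along finite sets that increase to a dense subset, we may assume that $\mathcal X$ is finite. Let
$$\Phi_j=\max_{x\in\mathcal X}\Big[\langle\theta,x\rangle+\sum_{i\le j}Z_i\psi(x_i)\Big].$$
Fix $j$, and condition on $Z_1,\dots,Z_{j-1}$ and on all $\theta_i$ with $i\ne j$. Let $[u_0,u_1]$ be the smallest interval containing the $j$th coordinates of the points of $\mathcal X$. Let $g$ be the smallest concave function on this interval such that
$$g(x_j)\ge\sum_{i\ne j}\theta_ix_i+\sum_{i<j}Z_i\psi(x_i)\qquad\text{for all }x\in\mathcal X.$$
The function $g$ is piecewise linear and does not depend on $\theta_j$ or $Z_j$. Passing to the concave envelope does not change the maximum after a linear term is added. Since $g'$ is nonincreasing,
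$$\Phi_{j-1}=\max_u\,[g(u)+\theta_ju]=g(u_0)+\theta_ju_0+\int_{u_0}^{u_1}\big(\theta_j+g'(v)\big)_+dv .$$
Bounding a derivative by its positive part also gives
$$\Phi_j\le\max_u\,[g(u)+\theta_ju+Z_j\psi(u)]\le g(u_0)+\theta_ju_0+Z_j\psi(u_0)+\int_{u_0}^{u_1}\big(\theta_j+g'(v)+Z_j\psi'(v)\big)_+dv .$$
For any real $c$, the function
$$y\mapsto\mathbb E(y+cZ_j)_+-y_+=\mathbb E(|c|Z_j-|y|)_+$$
is nonnegative and has integral $c^2/2$ over $\mathbb R$. The conditional density of $\theta_j$ is at most $\kappa_j$. By Fubini's theorem, the conditional mean of $\Phi_j-\Phi_{j-1}$ is therefore at most $\frac{\kappa_j}2\int_0^1\psi'^2$. Take expectations and sum over $j$. ∎

The second lemma converts noise scaled to a particular design into a perturbation of this form.

*Lemma 5:* Let $a:\mathbb R^M\to\mathcal A$ be measurable, with $a_j(z)$ nondecreasing in $z_j$ for each $j$. Put $x=\mathbb Ea(Z)$ and $\mu_j=\mathbb E[Z_ja_j(Z)]$. Let $\ell\ge1$, $\alpha=1/\ell$ and $L=\log(3\ell)$. Then there is a map $X:\mathbb R^M\to\mathcal P$ with $\mathbb EX(Z)=x$ and
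$$\sum_j\frac{\mu_j}{\sqrt{x_j+\alpha}}\le9\sqrt L\;\mathbb E\sum_jZ_j\sqrt{X_j(Z)+\alpha}+M\sqrt\alpha .$$

*Proof.* Let $U_\delta f(z)=\mathbb Ef(\delta z+\sqrt{1-\delta^2}\,Z')$, where $Z'$ is an independent copy of $Z$. This operator preserves Gaussian means. It satisfies $\mathbb E[Z_jU_\delta f(Z)]=\delta\,\mathbb E[Z_jf(Z)]$ and $\partial_jU_\delta f=\delta U_\delta\partial_jf$. Nelson's hypercontractive inequality [19] states that $\|U_\delta g\|_2\le\|g\|_{1+\delta^2}$ for $0\le\delta\le1$, with norms taken under the standard Gaussian measure.

Take $\delta=L^{-1/2}$. Since $\ell^{1/L}\le e$, every $g$ with values in $[0,1]$ satisfies
$$\|U_\delta g\|_2\le(\mathbb Eg)^{1/(1+\delta^2)}\le e\max\{\mathbb Eg,\alpha\}.\tag{4}$$

Let $f=U_{1/\sqrt2}\,a$ and $X=U_\delta f$. Both maps are smooth, take values in $\mathcal P$, and have mean $x$. Define
$$g_j(z)=\sqrt2\,\partial_jf_j(z)=\sqrt2\,\mathbb E\big[Z'_j\,a_j\big((z+Z')/\sqrt2\big)\big].$$
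Monotonicity of $a_j$ gives $g_j\ge0$. Also $g_j\le\sqrt2\,\mathbb E(Z'_j)_+<1$, and $\mathbb Eg_j=\sqrt2\,\mathbb E[Z_jf_j]=\mu_j$. Gaussian integration by parts yields
$$\mathbb E\Big[Z_j\sqrt{X_j+\alpha}\Big]=\frac{\delta}{2\sqrt2}\,\mathbb E\bigg[\frac{U_\delta g_j}{\sqrt{X_j+\alpha}}\bigg]\ge0.\tag{5}$$

Suppose that $\mu_j\ge\alpha$. By the Cauchy–Schwarz inequality and (4), applied to $g_j$ and to $f_j$,
$$\mathbb E\big[(U_\delta g_j)(X_j+\alpha)\big]\le e^2\mu_j(x_j+\alpha)+\alpha\mu_j\le9\mu_j(x_j+\alpha).$$
Apply Jensen's inequality to $y\mapsto y^{-1/2}$ under the probability density $U_\delta g_j/\mu_j$. This gives
$$\mathbb E\bigg[\frac{U_\delta g_j}{\sqrt{X_j+\alpha}}\bigg]\ge\frac{\mu_j}{3\sqrt{x_j+\alpha}}.$$
Since $6\sqrt2<9$, (5) implies that $\mu_j/\sqrt{x_j+\alpha}\le9\sqrt L\,\mathbb E[Z_j\sqrt{X_j+\alpha}]$.

If instead $\mu_j<\alpha$, then $\mu_j/\sqrt{x_j+\alpha}\le\sqrt\alpha$. Summing over $j$ and using the nonnegativity in (5) completes the proof. ∎

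Together, the two lemmas show that a cheap design exists.

*Lemma 6:* Let $\theta$ be bounded and $\kappa$-smooth. For every epoch length $\ell$ and every $\lambda\ge1$,
$$\mathbb E\min_{x\in\mathcal P}F_{\theta,\lambda}(x)\le45\,\lambda^2\kappa\sigma^2ML^2/\ell .$$

*Proof.* Fix $\theta$. For $x\in\mathcal P$, let $a^x(z)$ maximize $\langle\theta+\lambda b(x)+\lambda s(x)\odot z,a\rangle$ over $\mathcal A$, with ties broken in a fixed order. All $s_j(x)$ are positive, so the maximizer is unique for almost every $z$. By dominated convergence, $x\mapsto\mathbb Ea^x(Z)$ is a continuous map of $\mathcal P$ into itself. Brouwer's theorem gives a fixed point $x$. Write $a=a^x$.

Adding the optimality inequalities at two points that differ only in $z_j$ shows that $a_j$ is nondecreasing in $z_j$. Hence Lemma 5 applies. Since $\mathbb E\langle\theta,a(Z)\rangle=\langle\theta,x\rangle$, the terms involving $\theta$ in (1) cancel, and
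$$F_{\theta,\lambda}(x)=\lambda\sum_jb_j(x)x_j+\frac{\lambda\sigma}{\sqrt\ell}\sum_j\frac{\mu_j}{\sqrt{x_j+\alpha}}\le\frac{\lambda(L+\sigma)M}{\ell}+\frac12\,\mathbb E\sum_jZ_j\psi(X_j(Z)),\tag{6}$$
where $\psi(v)=18\lambda\sigma\sqrt{L/\ell}\,\sqrt{v+\alpha}$.

Define
$$\Gamma(\theta)=\mathbb E_Z\max_{y\in\mathcal P}\Big[\sum_jZ_j\psi(y_j)-\Delta_\theta(y)\Big].$$
Take $y=X(Z)$ in this maximum. As $\Delta_\theta$ is affine and $\mathbb EX=x$,
$$\mathbb E\sum_jZ_j\psi(X_j(Z))\le\Gamma(\theta)+\Delta_\theta(x)\le\Gamma(\theta)+F_{\theta,\lambda}(x).$$
Substituting into (6) and rearranging gives
$$F_{\theta,\lambda}(x)\le\frac{2\lambda(L+\sigma)M}{\ell}+\Gamma(\theta).$$
The right side no longer involves the design. By Lemma 4,
$$\mathbb E\,\Gamma(\theta)\le\frac{\kappa M}2\cdot\frac{324\lambda^2\sigma^2L}{\ell}\cdot\frac{\log(1+\ell)}4\le\frac{41\lambda^2\kappa\sigma^2ML^2}{\ell}.$$
The claim follows because $2\lambda(L+\sigma)\le4\lambda^2\kappa\sigma^2L^2$. ∎

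## Appendix B: Proof of Theorem 1

### A. Comparing parameter vectors

We measure the effect of an error $v$ by the second difference
$$D_\theta(v)=h(\theta+v)+h(\theta-v)-2h(\theta)=\max_{a,a'\in\mathcal A}\big[\langle v,a-a'\rangle-\Delta_\theta(a)-\Delta_\theta(a')\big].$$
The function $D_\theta$ is convex, even and nonnegative, and $D_\theta(v+w)\le D_\theta(v)+\|w\|_1$. For $c\ge1$ and every arm $a$,
$$|\Delta_{\theta+v}(a)-\Delta_\theta(a)|\le\frac{\Delta_\theta(a)+D_\theta(cv)}{c}.\tag{7}$$
To see this, note that
$$\Delta_{\theta+v}(a)-\Delta_\theta(a)=\max_{a'}\big[\langle v,a'-a\rangle-\Delta_\theta(a')\big],\qquad c\,|\langle v,a'-a\rangle|\le\Delta_\theta(a)+\Delta_\theta(a')+D_\theta(cv).$$
The upper bound in (7) follows from $c\ge1$. The lower bound follows by taking $a'$ optimal for $\theta$.

Let $d(\theta,\theta')$ be the least $d\ge0$ such that $\Delta_\theta\le2\Delta_{\theta'}+d$ and $\Delta_{\theta'}\le2\Delta_\theta+d$ on $\mathcal A$. Applying (7) to $v$ and to $w$ with $c=64$, and using $65/63<2$, gives
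$$d(\theta+v,\theta+w)\le\tfrac1{32}\big[D_\theta(64v)+D_\theta(64w)\big].\tag{8}$$

Next, write
$$G_{\theta',\lambda}(x)=\mathbb E_Z\max_a\big[\lambda\langle b(x)+s(x)\odot Z,a\rangle-\Delta_{\theta'}(a)\big].$$
With $d=d(\theta,\theta')$ we have $-\Delta_{\theta'}\le(d-\Delta_\theta)/2$, so $G_{\theta',\lambda}\le(G_{\theta,2\lambda}+d)/2$. Therefore, for all $x\in\mathcal P$,
$$F_{\theta',\lambda}(x)\le2F_{\theta,2\lambda}(x)+2d(\theta,\theta').\tag{9}$$

### B. One epoch

Put
$$B(\ell)=\kappa M\Big(\frac{\sigma^2\log^2(3\ell)}{\ell}+\nu^2\ell\Big).$$
Consider epoch $r$, with length $\ell$, first slot $t_0$ and design $x$. Write
$$\theta=\theta(t_0),\qquad d_r=d(\theta,\hat\theta^r),\qquad f_r=F_{\theta,\lambda_0/2}(x).$$
The slot $t_0$ is deterministic, so $\theta$ is $\kappa$-smooth.

*Quality of the design.* Apply (9), then step 1 of the policy, then (9) again, and finally Lemma 6:
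$$\begin{aligned}\mathbb Ef_r&\le2\,\mathbb E\min_yF_{\hat\theta^r,\lambda_0}(y)+2M/\ell+2\,\mathbb Ed_r\\&\le4\,\mathbb E\min_yF_{\theta,2\lambda_0}(y)+2M/\ell+6\,\mathbb Ed_r\\&\le6\,\mathbb Ed_r+CB(\ell).\end{aligned}\tag{10}$$

*Weighted sums.* Condition on $\mathcal F_{t_0}$ and on the policy's randomization. This fixes $\theta$, $x$ and the schedule of the epoch. Suppose that $V(t)$ is $\mathcal F_{t+1}$-measurable and that $V(t)\preceq cZ$ given $\mathcal F_t$. For fixed weights with $\sum_tw_j(t)^2\le v_j^2$, where sums run over the epoch,
$$\sum_tw(t)\odot V(t)\preceq c\,v\odot Z.\tag{11}$$
To prove this, replace the vectors $V(t)$ by independent Gaussian vectors, from last to first. Then add independent Gaussian noise to raise the variances, using Jensen's inequality.

*Drift.* Call $v$ a *drift vector* if $v=\sum_tw(t)\odot(\theta(t+1)-\theta(t))$, with weights in $[0,1]$ that are fixed by the conditioning above. For $c\ge1$, (A3) and (11) give the first inequality below. Lemma 4 with a linear $\psi$ gives the second.
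$$\mathbb ED_\theta(cv)\le\mathbb ED_\theta\big(c\nu\sqrt\ell\,Z\big)+c\kappa\nu^2M\ell\le(c^2+c)\kappa\nu^2M\ell\le2c^2B(\ell).\tag{12}$$
In particular, (12) holds for $v=\theta(t)-\theta$ whenever $t_0\le t\le t_0+\ell$.

*Estimation error.* Let $J=\{j:N_j\ge\max\{1,\ell x_j/2\}\}$. Write $\hat\theta^{r+1}-\theta=e^1+e^2+e^3+e^4$ as follows, with all unspecified coordinates equal to zero.

- For $j\in J$, $e^1_j$ is the average of $Y_j(t)-\theta_j(t)$ over the slots in which $j$ is observed. Since $3N_j\ge\ell x_j+1$, (A2) and (11) give $e^1\preceq\sqrt3\,s(x)\odot Z$ conditionally.
- For $j\in J$, $e^2_j$ is the average of $\theta_j(t)-\theta_j$ over the same slots. Thus $e^2$ is a drift vector.
- For $j\notin J$ with $\ell x_j<8L$, $e^3_j=-\theta_j$. Then $|e^3_j|\le1\le9b_j(x)$.
- For $j\notin J$ with $\ell x_j\ge8L$, $e^4_j=-\theta_j$. Given $x$, the count $N_j$ is binomial. By Chernoff's bound, such a $j$ lies outside $J$ with probability at most $e^{-\ell x_j/8}\le1/\ell$. Hence $\mathbb E\|e^4\|_1\le M/\ell$.

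By convexity,
$$D_\theta\big(64(\hat\theta^{r+1}-\theta)\big)\le\frac13\sum_{i=1}^3D_\theta(192e^i)+64\|e^4\|_1 .$$
We have $192\cdot9\le\lambda_0/2$. By (M), the conditional means of $D_\theta(192e^1)$ and $D_\theta(192e^3)$ are therefore each at most $2G_{\theta,\lambda_0/2}(x)\le2f_r$. Using (12) for $e^2$, we obtain
$$\mathbb ED_\theta\big(64(\hat\theta^{r+1}-\theta)\big)\le\tfrac43\,\mathbb Ef_r+CB(\ell).$$
Now apply (8) with $v=\hat\theta^{r+1}-\theta$ and $w=\theta(t_0+\ell)-\theta$. Together with (12) and (10), this gives
$$\mathbb Ed_{r+1}\le\tfrac1{24}\,\mathbb Ef_r+CB(\ell_r)\le\tfrac14\,\mathbb Ed_r+C'B(\ell_r).\tag{13}$$

### C. Summing over epochs

We may take $C'\ge1$. Initially $d_0\le M\le B(1)$. Also $B(\ell_r)\le2B(\ell_{r+1})$, because $\ell_r\le\ell_{r+1}\le2\ell_r$. Induction in (13) gives $\mathbb Ed_r\le4C'B(\ell_r)$ for all $r$. By (10), $\mathbb Ef_r\le CB(\ell_r)$.

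For a slot $t$ of epoch $r$, (7) with $c=1$ gives
$$\Delta_{\theta(t)}(a(t))\le2\Delta_\theta(a(t))+D_\theta(\theta(t)-\theta).$$
The arms of the epoch are a rearrangement of $\ell$ draws with mean $x$. By (12), the expected sampling regret of the whole epoch is at most
$$2\ell\,\mathbb E\Delta_\theta(x)+2\ell B(\ell)\le C\ell B(\ell)=C\kappa M\big(\sigma^2\log^2(3\ell)+\nu^2\ell^2\big).$$
The epoch contains at most $M+1$ switches, counting the one at its start.

Epoch $r$ starts no earlier than slot $\ell_r$. Hence every epoch begun by slot $n$ has length at most $\tau$, and there are at most $1+\log_2\tau+2n/\tau$ such epochs. This proves (2). Parts (i) and (ii) follow by substitution.

### D. Computation

Each $b_j$ and $s_j$ is convex in $x$, so (M) shows that $F=F_{\hat\theta^r,\lambda_0}$ is convex. The derivatives of the expectation in (1) with respect to $b_j$ and $s_j$ are $\lambda_0\mathbb E[a_j]$ and $\lambda_0\mathbb E[Z_ja_j]$, where $a$ is the maximizing arm. One oracle call thus gives an unbiased estimate of $\nabla F$.

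Differentiating the Gaussian density bounds the second derivatives in $(b,s)$ by $C/\min_js_j$. On $[0,1]^M$, the quantities $1/s_j$ and the first two derivatives of $b_j$ and $s_j$ are bounded by polynomials in $\ell$ and $\sigma$. Hence some $P=\mathrm{poly}(M,\ell,\sigma)$ bounds both the variance of the gradient estimate and the Lipschitz constant of $\nabla F$.

Run the stochastic Frank–Wolfe method (see, e.g., [20]), averaging $k$ gradient estimates in each iteration. The diameter of $\mathcal P$ is at most $\sqrt M$. A step of size $\beta$ therefore turns an expected optimization error $\varepsilon$ into at most
$$(1-\beta)\varepsilon+\beta\sqrt{MP/k}+\beta^2MP/2 .$$
With step sizes $2/(i+2)$ for $i=0,1,\dots$, the expected error after $i\ge1$ steps is at most $\sqrt{MP/k}+2MP/(i+2)$. Polynomial values of $i$ and $k$ make this at most $M/\ell$. The output is an explicit convex combination of arms, which Gaussian elimination reduces to at most $M+1$ terms. ∎

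## Appendix C: Proofs of the Lower Bounds

### A. Proof of Theorem 2

The regret is a sum over sniffers. For any one sniffer, the parameters and potential observations of all the others are independent of its own, so they may be treated as internal randomization. It suffices to consider one sniffer. Let $I'$ be the middle half of the parameter interval, which has length $1/(2\kappa)$. For Bernoulli means $u,v\in[1/4,3/4]$, the Kullback–Leibler divergence is at most $\frac{16}3(u-v)^2$.

*(i)* Take $u\in I'$ and $n^{-1/2}\le\delta\le1/(4\kappa)$. Let $R$ and $R'$ be the regrets under the means $(u,u-\delta)$ and $(u,u+\delta)$. Under the first pair, the second channel is used $R/\delta$ times on average. The divergence between the two laws of the history is therefore at most $22\delta R$ [21, Lemma 15.1].

The Bretagnolle–Huber inequality [21, Theorem 14.2] states that $\mathbb P(E)+\mathbb P'(E^c)\ge\frac12e^{-\mathrm{KL}(\mathbb P,\mathbb P')}$ for every event $E$. Apply it to the event that the second channel is used more than $n/2$ times. This gives
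$$R+R'\ge\frac{n\delta}4\,e^{-22\delta R}.$$
For $y=22\delta(R+R')$ we obtain $e^{2y}\ge ye^y\ge n\delta^2$. Thus $R+R'\ge\log(n\delta^2)/(44\delta)$. Integrating against the prior density $\kappa^2$ shows that the regret of the sniffer is at least
$$\frac\kappa2\int_{n^{-1/2}}^{1/(4\kappa)}\frac{\log(n\delta^2)}{44\delta}\,d\delta=\frac{\kappa}{352}\log^2\frac n{16\kappa^2}.$$

*(ii)* We may let the sniffer observe both channels. Put $H=\lfloor1/(200\nu)\rfloor\ge1/(400\nu)$ and $g=\nu\sqrt H\le1/(8\kappa)$. Fix $t>H$. With probability at least $\kappa g/2$, both means at time $t-H$ lie in $I'$ and differ by at most $g$. Condition on such a pair of means and on the earlier history.

The subsequent path has the law of a free Gaussian walk folded into the interval, and folding is $1$-Lipschitz. Let $\mathbb P$ be the joint law of this path and of the observations in slots $t-H,\dots,t-1$. Let $\mathbb P'$ have the same path law, but with the observations drawn from the frozen means $\theta(t-H)$. Then
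$$\mathrm{KL}(\mathbb P,\mathbb P')\le\frac{16}3\cdot2\nu^2\sum_{i<H}i\le\frac{16}3\nu^2H^2 .$$
By Pinsker's inequality, the total variation distance is less than $0.0082$.

The two free walks have total displacements $gZ_1$ and $gZ_2$. The event $\{1\le Z_1\le2,\ -2\le Z_2\le-1\}$ has probability greater than $0.0184$. On this event both free endpoints lie in the interval, and channel 1 is better by at least $g$ at time $t$. The same holds with the channels exchanged.

Under $\mathbb P'$ the decision at time $t$ is independent of the path, so it loses at least $g$ with probability greater than $0.0184$. Under $\mathbb P$ this probability is greater than $0.01$. The regret in slot $t$ is therefore at least $\kappa g^2/200\ge\kappa\nu/80000$. ∎

### B. Proof of Proposition 3

In Example 1, take one sniffer and two channels with $m=M/2$ users each. Let $\delta=1/(4\sqrt n)$. Draw the means independently and uniformly, from $[\frac14,\frac34]$ on channel 1 and from $[\frac14-\delta,\frac34-\delta]$ on channel 2.

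For each channel, consider the average over its users of $\theta_j$, and of $Y_j(t)$ for each $t\le n$. When $m$ is large, with probability at least $1/2$ all these averages are within $\delta/4$ of $1/2$ on channel 1 and of $1/2-\delta$ on channel 2. On this event, each play of channel 2 costs at least $m\delta/2$.

Let $n_1$ and $n_2$ be the current numbers of plays of the two channels. Whenever (3) selects channel 1 at a time $t\ge3$,
$$\sqrt{\rho\log t}\,\big(n_2^{-1/2}-n_1^{-1/2}\big)\le3\delta/2,\qquad\text{so}\qquad n_2^{-1/2}\le n_1^{-1/2}+n^{-1/2}.$$
If channel 1 is played at least $n/2$ times, then $n_1\ge n/(2\gamma)$ at its last selection, and hence $n_2\ge n/(1+\sqrt{2\gamma})^2$. Otherwise channel 2 is played more than $n/2$ times. In both cases
$$R_n\ge\frac12\cdot\frac{m\delta}2\cdot\frac n{(1+\sqrt{2\gamma})^2}=\frac{M\sqrt n}{32(1+\sqrt{2\gamma})^2}.\qquad∎$$
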